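\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\phrag}{Phragm\'en}
\newcommand{\seqP}{seq-\phrag}
\newcommand{\maxP}{leximax-\phrag}
\newcommand{\varP}{var-\phrag}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}

\title{\phrag's Sequential Method and\\ Extended Justified Representation on Restricted Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\phrag's sequential method satisfies proportional justified representation, but not extended justified representation (EJR). Brill, Freeman, Janson, and Lackner asked whether EJR is recovered under domain restrictions or for realistic random preferences. We consider domains that are closed under deleting and duplicating voters and candidates and under adding a separate party. On such a domain, the method satisfies EJR if and only if two particular three-candidate subprofiles never occur. If the domain is also closed under adding single-candidate ballots, then the fraction of a large EJR claim that the method guarantees is exactly one of the numbers $1,\frac34,\frac23,\frac58,\dots$ or their limit~$\frac12$, and a combinatorial parameter tells which. On voter-interval, candidate-interval, and one-dimensional Euclidean profiles, a claim to $\ell$ representatives guarantees exactly $\lfloor(3\ell+1)/4\rfloor$. Finally, in growing random Euclidean elections with constant and sufficiently high densities of seats and candidates, the method violates EJR with probability tending to one.
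\end{abstract}

\section{Introduction}

In an approval-based committee election, each of $n$ voters names the candidates she finds acceptable, and $k$ candidates are selected. A group of at least $\ell n/k$ voters who agree on $\ell$ candidates has a natural claim to $\ell$ representatives. \emph{Proportional justified representation (PJR)}~\cite{SF17} regards the claim as met if $\ell$ committee members each have a supporter in the group. \emph{Extended justified representation (EJR)}~\cite{Aziz17} requires that some voter in the group approves $\ell$ committee members.

Brill, Freeman, Janson, and Lackner~\cite{BFJL} proved that \phrag's sequential method (\seqP) satisfies PJR. They also showed that their theorem does not extend to EJR. Because their counterexample is delicate, they suggested that violations of EJR might be rare, and they asked whether the method satisfies EJR under reasonable domain restrictions or for realistic distributions of preferences.

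In this paper, we determine how far the PJR theorem can be improved in this direction. The answer depends on one parameter of the profile, which we call its \emph{breadth}. Roughly speaking, this is the number of separate directions in which the supporters of one candidate can be drawn to other candidates. A single direction is harmless. Two directions, such as left and right on a political axis, already cost a group one quarter of its claim in the worst case.

\subsection{Results and Outline of the Paper}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes notation. In Section~\ref{sec:domains}, we define breadth and bound it for the standard domains. Section~\ref{sec:rep} contains the main results. Let $\gamma_w=\frac{w+1}{2w}$ and $\gamma_\infty=\frac12$.
\begin{itemize}
\item On profiles of breadth $w$, a group with a claim to $\ell$ representatives approves more than $\gamma_w(\ell-1)$ committee members on average (Theorem~\ref{thm:guarantee}).
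\item Among the domains closed under deletion, duplication, and adding a party, there is a unique largest one on which \seqP{} satisfies EJR. It consists of the profiles of breadth one (Theorem~\ref{thm:maximal}).
\item The factor $\gamma_w$ is optimal, even for the best represented voter of the group, on \emph{every} such domain of breadth $w$ that is also closed under adding single-candidate ballots (Theorem~\ref{thm:ratio}). For \maxP, the optimal factor on these domains is $1/w$ (Theorem~\ref{thm:opt}).
\item On the voter-interval, candidate-interval, and one-dimensional Euclidean domains, the exact guarantee of \seqP{} is $\lfloor(3\ell+1)/4\rfloor$ for every $\ell$ (Theorem~\ref{thm:line}).
\end{itemize}
In Section~\ref{sec:random}, we place voters and candidates uniformly at random in a growing cube, keeping the numbers of voters, candidates, and seats per unit volume fixed. If the last two numbers are large enough, then EJR fails with probability tending to one, and by nearly the worst-case factor (Theorem~\ref{thm:random}). This is a limit theorem, and it makes no prediction for elections of moderate size.

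\section{Related Work}\label{sec:related}

The closest work is due to Skowron~\cite{Sko21}. He proved that \seqP{} gives a group with a claim to $\ell$ representatives at least $(\ell-1)/2$ of them on average, and that the factor $\frac12$ is optimal on unrestricted profiles. His proof uses the variance of the voters' balances as a potential, and along the way it produces the factor $\frac{s+1}{2s}$ for a group of $s$ voters. Theorem~\ref{thm:guarantee} replaces the size of the group by the breadth of the profile, using a different argument. Our counterexamples borrow from his the idea of dividing a group into blocks that pay in rotation.

Janson~\cite{Jan18} studied the group sizes at which \phrag's methods guarantee various forms of representation. Violations of EJR are also known when candidates have many copies~\cite{BGPSW,CGP}. The counterexamples in~\cite{BFJL,CGP,Sko21} all contain three ballots that restrict to $\{a,b\}$, $\{a,c\}$, and $\{b,c\}$. This pattern is impossible in voter-interval and candidate-interval profiles, so these examples leave the question open for those domains.

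Elkind and Lackner~\cite{EL15} introduced the one-dimensional domains that we use. Pierczy\'nski and Skowron~\cite{PiSk22} unified them in the class of linearly consistent profiles, on which they showed the core to be non-empty. Peters and Skowron~\cite{PeSk20} proved that \seqP{} behaves proportionally on laminar instances. The experiments of Bredereck et al.~\cite{BFKN19} indicate that committees with justified representation usually provide EJR as well, and they are cited in~\cite{BFJL} as evidence that violations are rare.

\section{Preliminaries}\label{sec:prelim}

Let $N=\{1,\dots,n\}$ be the set of voters and $C$ the set of candidates. A \emph{profile} $A=(A_1,\dots,A_n)$ lists the ballots $A_i\subseteq C$. We write $N_c=\{i: c\in A_i\}$, and we always discard candidates with $N_c=\emptyset$. An \emph{instance} is a pair $(A,k)$ with $1\le k\le|C|$, and a \emph{committee} is a set $W\subseteq C$ of size $k$. The \emph{satisfaction} of voter $i$ is $|A_i\cap W|$.

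\begin{definition}
For an integer $\ell\ge1$, a group $S\subseteq N$ is \emph{$\ell$-cohesive} if $|S|\ge \ell n/k$ and $|\bigcap_{i\in S}A_i|\ge\ell$. A committee $W$ provides \emph{PJR} if $|W\cap\bigcup_{i\in S}A_i|\ge\ell$ for all $\ell$ and all $\ell$-cohesive $S$. It provides \emph{EJR} if $\max_{i\in S}|A_i\cap W|\ge\ell$ for all $\ell$ and all $\ell$-cohesive $S$.
\end{definition}

We use the description of \seqP{} in terms of money, which is equivalent to the one in terms of loads~\cite{BFJL,Sko21}.

\medskip\noindent\textbf{\seqP:}
Voters start with no money and earn it continuously at rate $1$. Whenever the approvers of an unelected candidate together hold $1$, they buy this candidate, and their balances drop to $0$. If several candidates are affordable at the same time, an arbitrary one is bought and the others are then reconsidered. The first $k$ candidates bought form the committee.

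\medskip
Let $c_j$ be the candidate bought in round $j$, at time $t_j$. The \emph{load} $x_i^{(j)}$ is the amount that voter $i$ spends in the first $j$ rounds. It equals the time of the last of these purchases in which she took part, or $0$ if there is none. Her balance just before round $j$ is therefore $t_j-x_i^{(j-1)}$. We will often use the following observation:
\begin{equation}\label{eq:cap}
\text{as long as $c$ is unelected, the voters in $N_c$ together hold at most $1$.}
\end{equation}
All our guarantees and counterexamples hold for every way of breaking ties.

A \emph{domain} is a non-empty class of profiles that is closed under renaming voters and candidates.

\begin{definition}
The \emph{guarantee} $e_\D(\ell)$ of a rule on a domain $\D$ is the minimum of $\max_{i\in S}|A_i\cap W|$ over all instances $(A,k)$ with $A\in\D$, all committees $W$ that the rule can return, and all $\ell$-cohesive groups $S$. The \emph{EJR ratio} of the rule on $\D$ is $\lim_{\ell\to\infty}e_\D(\ell)/\ell$, if this limit exists.
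\end{definition}

A rule satisfies EJR on $\D$ precisely if $e_\D(\ell)\ge\ell$ for all $\ell$. Unless we say otherwise, $e_\D$ refers to \seqP.

\section{Domain Restrictions}\label{sec:domains}

\subsection{Standard Domains}

A profile is \emph{voter interval (VI)} if the voters can be ordered so that every set $N_c$ is an interval. It is \emph{voter extremal interval (VEI)} if, moreover, each of these intervals is a prefix or a suffix. It is \emph{candidate interval (CI)} if the candidates can be ordered so that every ballot is an interval. It is \emph{linearly consistent (LC)} if voters and candidates can be ordered so that
\begin{equation}\label{eq:lc}
i<j,\quad a<b,\quad b\in A_i,\quad a\in A_j\qquad\Longrightarrow\qquad a\in A_i .
\end{equation}
We call a profile \emph{laminar} if any two sets $N_a,N_b$ are nested or disjoint.

In the \emph{Euclidean domain} $\E_d$, voters and candidates are points of $\mathbb R^d$, and each voter approves the candidates within a radius that is the same for all voters. The domain $\E_1$ is called DUE in~\cite{EL15}. It is contained in both VI and CI~\cite[Proposition~7]{EL15}, and both of these are contained in LC~\cite[Proposition~3]{PiSk22}. For $w\ge2$, the \emph{tree domain} $\T_w$ consists of the profiles in which the candidates can be placed on the vertices of a tree with at most $w$ leaves so that each ballot is the set of candidates on some subtree.

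A \emph{subprofile} is obtained by deleting voters and candidates. \emph{Adding a party} means adding new candidates together with new voters who approve exactly these candidates.

\begin{definition}
A domain is \emph{regular} if it is closed under taking subprofiles, duplicating a voter, duplicating a candidate, and adding a party. A regular domain is \emph{rich} if it is also closed under adding a voter who approves a single candidate.
\end{definition}

For example, VI and $\E_d$ are regular, and CI is rich.

\subsection{Breadth}

\begin{definition}
A \emph{$w$-fan} consists of a candidate $c$, further candidates $a_1,\dots,a_w$, and voters $i_1,\dots,i_w\in N_c$ such that
\begin{itemize}
\item[(i)] voter $i_j$ approves $a_h$ if and only if $j=h$, and
\item[(ii)] each $a_j$ is approved by some voter outside $N_c$.
\end{itemize}
The \emph{breadth} of a profile is the least $w\ge1$ such that the profile has no $(w+1)$-fan. The breadth of a domain is the supremum of the breadths of its profiles.\footnote{The name comes from lattice theory, where breadth at most $w$ means that every finite join is a join of at most $w$ of its terms.}
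\end{definition}

\begin{lemma}\label{lem:breadth}
Laminar profiles and VEI profiles have breadth $1$. LC profiles have breadth at most $2$. Profiles in $\T_w$ have breadth at most $w$.
\end{lemma}

\begin{proof}
In a $2$-fan, any two of the sets $N_c$, $N_{a_1}$, $N_{a_2}$ are incomparable under inclusion, and $N_c$ meets $N_{a_1}$. Hence the profile is not laminar. It is not VEI either, since two of the three sets would be prefixes or two would be suffixes.

Suppose that an LC profile has a $3$-fan. Two of $a_1,a_2,a_3$ lie on the same side of $c$. Call them $a<b$, and let $i$ and $j$ be the corresponding voters of the fan. If $a<b<c$, then the earlier of $i$ and $j$ approves $c$, so by~\eqref{eq:lc} she approves both $a$ and $b$. This contradicts~(i). If $c<a<b$, take a voter $o$ who approves $a$ but not $c$. If $o<j$, then \eqref{eq:lc} gives $c\in A_o$. If $j<o$, then \eqref{eq:lc} gives $a\in A_j$. Both are impossible.

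Finally, consider a fan in a profile from $\T_w$, and root the tree at the vertex of $c$. The subtree of voter $i_j$ contains the path from $c$ to $a_j$, so no other $a_h$ lies on this path. Hence different candidates $a_j$ have disjoint non-empty sets of leaves at or below them, and there are at most $w$ such candidates.
\end{proof}

\section{\phrag's Methods and Representation}\label{sec:rep}

Table~\ref{tbl:results} summarizes what this section proves about \seqP{} on the domains defined above.

\begin{table}[ht]
\centering
\begin{tabular}{lccl}
\toprule
Domain & Breadth & EJR & EJR ratio\\
\midrule
laminar, VEI & $1$ & yes & $1$ (Theorem~\ref{thm:guarantee})\\
$\E_1$, VI, CI, LC & $2$ & no & $3/4$ (Theorem~\ref{thm:line})\\
$\T_w$ with $w\ge2$ & $w$ & no & $(w+1)/(2w)$ (Theorem~\ref{thm:ratio})\\
$\E_d$ with $d\ge2$ & $\infty$ & no & $1/2$ (Theorem~\ref{thm:ratio})\\
\bottomrule
\end{tabular}
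\caption{\seqP{} and EJR on restricted domains}\label{tbl:results}
\end{table}

\subsection{A Guarantee for \seqP}

We begin with an inequality about set systems.

\begin{lemma}\label{lem:sets}
Let $R_1,\dots,R_q$ be subsets of a finite set $S\neq\emptyset$. Put $p_j=|R_j|/|S|$ and $u_j=|R_1\cup\dots\cup R_j|/|S|$, with $u_0=0$. Suppose that, for every $j$, the set $R_1\cup\dots\cup R_j$ is the union of at most $w$ of the sets $R_1,\dots,R_j$. Then
\[
\sum_{j=1}^q p_j(1-u_{j-1})\;\ge\;\gamma_w\,u_q .
\]
\end{lemma}

\begin{proof}
We maintain $w$ non-negative numbers $y_1,\dots,y_w$ with sum $\sigma\le1$, all initially $0$. In step $j$, let $y$ be the smallest of them and let $r$ be the sum of the others. We replace $y$ by
\[
y'=\min\{\max\{y,p_j\},\,1-r\}\ \ge\ y .
\]
After step $j$, either $\sigma=1$, or the numbers are the $w$ largest of $p_1,\dots,p_j$, padded with zeros. In both cases the hypothesis gives $\sigma\ge u_j$.

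Consider the potential $\Phi=\sum_a y_a-\sum_{a<b}y_ay_b$, which starts at $0$. Step $j$ increases it by $(y'-y)(1-r)$. We claim that this increase is at most $p_j(1-u_{j-1})$. This is clear if $y'=y$. Otherwise $y'\le p_j$, and since $u_{j-1}\le y+r\le 1$ and $y'\le 1-r$, we get
\[
p_j(1-u_{j-1})\ \ge\ y'(1-y-r)\ =\ (y'-y)(1-r)+y(1-r-y')\ \ge\ (y'-y)(1-r).
\]
Thus the sum in the lemma is at least the final value of $\Phi$. Using $\sum_a y_a^2\ge\sigma^2/w$ and $u_q\le\sigma\le1$, this value is
\[
\sigma-\tfrac12\Big(\sigma^2-\sum_a y_a^2\Big)\ \ge\ \sigma-\frac{w-1}{2w}\,\sigma^2\ \ge\ \gamma_w\sigma\ \ge\ \gamma_wu_q. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:guarantee}
Let $A$ be a profile of breadth at most $w$, and let $W$ be a committee returned by \seqP{} for $(A,k)$. If all voters in a non-empty group $S$ approve a candidate $c\notin W$, then
\begin{equation}\label{eq:guarantee}
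\frac1{|S|}\sum_{i\in S}|A_i\cap W|\ \ge\ \gamma_w\Big(\frac{(k+1)|S|}{n}-1\Big).
\end{equation}
In particular, every $\ell$-cohesive group has average satisfaction greater than $\gamma_w(\ell-1)$.
\end{theorem}

\begin{proof}
For $j\le k$, let $R_j=N_{c_j}\cap S$ and $p_j=|R_j|/|S|$. The left-hand side of~\eqref{eq:guarantee} equals $\sum_j p_j$.

We first show that no $N_{c_j}$ is a proper subset of $N_c$. Consider the moment just before the first purchase at time $t_j$. Every voter has a positive balance, and the voters in $N_{c_j}$ hold at least $1$. If $N_{c_j}\subsetneq N_c$, then the voters in $N_c$ hold more than $1$, contrary to~\eqref{eq:cap}.

Next, we show that the union of any subfamily of $R_1,\dots,R_k$ is the union of at most $w$ members of that subfamily. Choose as few members as possible with the same union, and suppose that there are more than $w$ of them. Each chosen set contains a voter who lies in no other chosen set. As there are at least two chosen sets, none of them equals $S$. For a chosen set $R_j$, we therefore have $N_{c_j}\ne N_c$, and so $N_{c_j}\not\subseteq N_c$ by the previous paragraph. The chosen candidates thus form a fan with $c$, which contradicts the bound on the breadth.

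We now compare the satisfaction of $S$ with its spending. For $\theta\ge0$, let $J(\theta)=\{j\le k: t_j>\theta\}$. For $j\in J(\theta)$, let $v_j(\theta)$ be the fraction of the voters in $S$ who belong to no $R_h$ with $h\in J(\theta)$ and $h<j$. These are exactly the voters in $S$ with $x_i^{(j-1)}\le\theta$. By~\eqref{eq:cap}, the balance of $S$ just before round $j$ satisfies
\[
1\ \ge\ \sum_{i\in S}\big(t_j-x_i^{(j-1)}\big)\ =\ |S|\int_0^{t_j}v_j(\theta)\,d\theta .
\]
Multiply this inequality by $p_j$ and sum over $j$. Applying Lemma~\ref{lem:sets} to the sequence $(R_j)_{j\in J(\theta)}$ for each $\theta$, we obtain
\begin{equation}\label{eq:spend}
\sum_{j=1}^k p_j\ \ge\ |S|\int_0^\infty\sum_{j\in J(\theta)}p_j\,v_j(\theta)\,d\theta
\ \ge\ \gamma_w\int_0^\infty\Big|\bigcup_{j\in J(\theta)}R_j\Big|\,d\theta
\ =\ \gamma_w\sum_{i\in S}x_i^{(k)} .
\end{equation}
The last equality holds because the union consists of the voters in $S$ with $x_i^{(k)}>\theta$.

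Since $c$ is unelected, the process can be continued for one more round. By time $t_{k+1}$ the voters have paid for $k+1$ candidates, so $t_{k+1}\ge(k+1)/n$. By~\eqref{eq:cap}, we have $\sum_{i\in S}x_i^{(k)}\ge|S|\,t_{k+1}-1$. Together with~\eqref{eq:spend}, this proves~\eqref{eq:guarantee}.

Finally, let $S$ be $\ell$-cohesive. If all its common candidates are elected, then every voter in $S$ has satisfaction at least $\ell$. Otherwise \eqref{eq:guarantee} applies, and $(k+1)|S|/n>\ell$.
\end{proof}

\begin{remark}
The proof needs only one unelected common candidate, as in the axiom EJR+ of Brill and Peters~\cite{BP23}, and it needs only $|S|>\ell n/(k+1)$. Our counterexamples use $\ell$-cohesive groups in the usual, stronger sense.
\end{remark}

\subsection{The Largest Domain for EJR}

For $w=1$, Theorem~\ref{thm:guarantee} gives an average satisfaction above $\ell-1$, and hence EJR. The following two profiles turn out to be the only obstacles:
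\[
\text{the \emph{path} } \big(\{a\},\{a,c\},\{b,c\},\{b\}\big)
\qquad\text{and}\qquad
\text{the \emph{triangle} } \big(\{a,c\},\{b,c\},\{a,b\}\big).
\]
In both examples below, $k=20$, $n=200$, and $Z$ is a set of $18$ further candidates. The $20$ voters who approve $c_1$ and $c_2$ form a $2$-cohesive group $S$.

\begin{example}\label{ex:path}
Consider the profile
\[
11\times\{a\}\qquad 10\times\{a,c_1,c_2\}\qquad 10\times\{b,c_1,c_2\}\qquad 4\times\{b\}\qquad 165\times Z .
\]
Candidate $a$ is bought at time $\frac1{21}$ and candidate $b$ at time $\frac1{14}$. Just before each of these purchases, $S$ holds $\frac{20}{21}$. The last candidate of $Z$ is bought at time $\frac6{55}$, when $S$ holds $20\cdot\frac6{55}-\frac{10}{21}-\frac{10}{14}=\frac{229}{231}$. The committee is therefore $Z\cup\{a,b\}$, and every voter in $S$ has satisfaction $1$.
\end{example}

\begin{example}\label{ex:triangle}
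Consider the profile
\[
10\times\{a,c_1,c_2\}\qquad 10\times\{b,c_1,c_2\}\qquad 11\times\{a,b\}\qquad 169\times Z .
\]
One of $a$ and $b$ is bought at time $\frac1{21}$ and the other at time $\frac{32}{441}$. Just before these purchases, $S$ holds $\frac{20}{21}$ and $\frac{430}{441}$, respectively. The last candidate of $Z$ is bought at time $\frac{18}{169}$, when $S$ holds $\frac{360}{169}-\frac{530}{441}<0.93$. Again the committee is $Z\cup\{a,b\}$, and every voter in $S$ has satisfaction $1$.
\end{example}

\begin{theorem}\label{thm:maximal}
For a regular domain $\D$, the following are equivalent.
\begin{itemize}
\item[(a)] \seqP{} satisfies EJR on $\D$.
\item[(b)] No profile in $\D$ has the path or the triangle as a subprofile.
\item[(c)] $\D$ has breadth $1$.
\end{itemize}
Moreover, the profiles of breadth $1$ form a regular domain, which is thus the unique largest regular domain on which \seqP{} satisfies EJR.
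\end{theorem}

\begin{proof}
If (b) fails, then $\D$ contains the path or the triangle. By duplication and the addition of a party, it contains the profile of Example~\ref{ex:path} or that of Example~\ref{ex:triangle}. So (a) implies (b).

Suppose that a profile has a $2$-fan. If some voter outside $N_c$ approves both $a_1$ and $a_2$, then we have found the triangle. Otherwise, the two voters provided by~(ii) complete the path. So (b) implies (c), and (c) implies (a) by Theorem~\ref{thm:guarantee}.

Both the path and the triangle contain a $2$-fan, so the profiles of breadth $1$ are exactly those that avoid them. Neither pattern has two equal ballots or two candidates with the same approvers, so duplication cannot create them. Both are connected and neither fits inside a party, so adding a party cannot create them either.
\end{proof}

\subsection{Matching Examples}

To match Theorem~\ref{thm:guarantee}, we split a cohesive group into $w$ blocks that spend their money in turn. The blocks then never have large balances at the same time, and the group cannot afford its common candidates.

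\begin{definition}
A \emph{$w$-spider} is a profile with disjoint non-empty sets of candidates $C_0$ (the \emph{center}) and $C_1,\dots,C_w$ (the \emph{legs}), where each leg $C_j$ has a distinguished \emph{starter} $a_j$. For each $j\in\{1,\dots,w\}$ there are three groups of voters:
\[
S_j \text{ with ballot } C_0\cup C_j,\qquad O_j \text{ with ballot } C_j,\qquad E_j \text{ with ballot } \{a_j\}.
\]
The groups $E_j$ may be empty, and a party may be added. We write $S=S_1\cup\dots\cup S_w$.
\end{definition}

Given positive rational numbers $p_1,\dots,p_w$ with sum $1$, we define
\[
D=\sum_{h\le h'}p_hp_{h'}=\frac12\Big(1+\sum_h p_h^2\Big)
\qquad\text{and}\qquad
\varphi_j=p_w+p_1+\dots+p_{j-1}.
\]
Thus $p_w=\varphi_1<\dots<\varphi_w=1$. Note also that $D\ge p_j$ for all $j$.

\begin{lemma}\label{lem:dynamics}
Let $s$ and $M>Ds$ be positive integers such that all $p_js$ and all $M/\varphi_j$ are integers. Consider a $w$-spider with $f$ candidates in each leg and
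\[
|S_j|=p_js,\qquad |O_j|=M-p_js,\qquad |E_j|=M/\varphi_j-M .
\]
Then the candidates of leg $j$ are bought at the times $(\varphi_j+h)/M$ for $h=0,\dots,f-1$, and no center candidate is bought at any time up to $(f+p_w)/M$.
\end{lemma}

\begin{proof}
Measure time in units of $1/M$. Until a center candidate is bought, the legs do not interact. In leg $j$, the starter has $M/\varphi_j\ge M$ approvers and the other candidates have $M$, so the first purchase happens at time $\varphi_j$. It is the starter, unless $\varphi_j=1$, in which case all candidates of the leg have the same approvers. After each purchase, the $M$ voters of $S_j\cup O_j$ need one unit of time for the next one. It remains to show that, under this schedule, $S$ holds less than $1$ at all times $t\le f+\varphi_1$.

Let $g_j(t)$ be the distance from $t$ to the last point of $\varphi_j+\mathbb Z$ strictly before $t$. Just before the purchases at a time $t\in(0,f+\varphi_1]$, each voter in $S_j$ holds at most $g_j(t)/M$. Indeed, this holds with equality if $t>\varphi_j$, and it follows from $\varphi_j-1\le0$ if $t\le\varphi_j$. Hence $S$ holds at most $\frac sM\,G(t)$, where $G(t)=\sum_jp_jg_j(t)$.

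The function $G$ has period $1$, is left-continuous, and increases between consecutive points of the sets $\varphi_j+\mathbb Z$. Its maximum is therefore attained at some $\varphi_j$. The distance from $\varphi_h$ to the next of these points is $p_h$, for every $h$. So if we renumber the legs cyclically, starting from leg $j$, then at time $\varphi_j$ we have $g_h=p_h+\dots+p_w$ for all $h$. This gives $G=D$ at that time. Thus $S$ holds at most $Ds/M<1$.
\end{proof}

\begin{lemma}\label{lem:instance}
Let $f$ and $\ell$ be positive integers with $f+p_w>\ell D$. Then there is an instance whose profile is a $w$-spider, in which $S$ is $\ell$-cohesive and every voter in $S$ has satisfaction exactly $f$ under \seqP.
\end{lemma}

\begin{proof}
Choose a rational number between $D$ and $(f+p_w)/\ell$, and write it as $M/s$, where $s$ and $M$ meet the integrality conditions of Lemma~\ref{lem:dynamics}. Take the spider of that lemma with $|C_0|=\ell$, and let $n_0$ be its number of voters. By the choice of $M/s$, there is a rational number $\tau$ with
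\[
\max\Big\{\frac fM,\ \frac\ell s\Big\}<\tau<\frac{f+p_w}{M}.
\]
Add a party with $z$ voters and $z\tau$ candidates, where $z$ is large and $z\tau$ is an integer. The party buys its last candidate at time $\tau$. By Lemma~\ref{lem:dynamics}, the candidates bought up to time $\tau$ are exactly those of the party and of the legs. For $k=z\tau+wf$, they form the committee, and each voter in $S$ approves $f$ of them. Finally,
\[
\frac{|S|\,k}{n}=\frac{s\,(z\tau+wf)}{z+n_0}\ \longrightarrow\ s\tau>\ell\qquad(z\to\infty),
\]
so $S$ is $\ell$-cohesive when $z$ is large enough.
\end{proof}

Next we check that spiders occur in the domains of interest.

\begin{lemma}\label{lem:embed}
Every $w$-spider belongs to each rich domain of breadth at least $w$, to $\T_w$ if $w\ge2$, and to $\E_d$ if $d\ge2$ or $w\le2$. The Euclidean embedding can be chosen so that no distance between a voter and a candidate equals the approval radius.
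\end{lemma}

\begin{proof}
A rich domain of breadth at least $w$ contains the profile $(\{c,a_1\},\dots,\{c,a_w\})$. For $w\ge2$ this is a subprofile of a fan, and for $w=1$ it is a party. Add a voter with ballot $\{a_j\}$ for each $j$, and duplicate candidates to form the center and the legs. Then add a voter who approves only the starter for each non-empty $E_j$, duplicate voters, and add the party.

For $\T_w$, take $w$ paths that share an end vertex, and put $C_0$ on this vertex. Along path $j$, place first $C_j\setminus\{a_j\}$ and then $a_j$. The party goes at the end of one path.

For $\E_d$, let the radius be $1$ and choose $w$ distinct rays from the origin. Put $C_0$ at the origin and the party far away. On ray $j$, use the following distances from the origin, where $\delta>0$ is small:
\[
\begin{array}{ccccc}
S_j & C_j\setminus\{a_j\} & a_j & O_j & E_j\\ \hline
1-2\delta & 2-6\delta & 2-4\delta & 3-8\delta & 3-5\delta
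\end{array}
\]
Within one ray, including the origin, this produces the required approvals with strict inequalities. For $\delta=0$, a voter and a leg candidate on different rays are more than $1$ apart by the strict triangle inequality. The same is then true for small $\delta>0$.
\end{proof}

We can now determine the EJR ratio of every rich domain.

\begin{theorem}\label{thm:ratio}
Let $\D$ be a rich domain of breadth $w\in\{1,2,\dots,\infty\}$. Then, for all $\ell$,
\[
\gamma_w(\ell-1)\ <\ e_\D(\ell)\ \le\ \gamma_w\ell+1 .
\]
In particular, the EJR ratio of \seqP{} on $\D$ is $\gamma_w$. The same holds for $\D=\T_w$ with $2\le w<\infty$, and for $\D=\E_d$ with $d\ge2$ and $w=\infty$.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:guarantee} and Lemma~\ref{lem:breadth}. For $w=\infty$, we use that every single profile has finite breadth.

For finite $w$, take $p_j=1/w$ for all $j$, so that $D=\gamma_w$. Lemma~\ref{lem:instance} applies with $f=\lceil\gamma_w\ell\rceil$, and the resulting profile lies in $\D$ by Lemma~\ref{lem:embed}. Hence $e_\D(\ell)\le\gamma_w\ell+1$. For $w=\infty$, this argument works for every finite number of legs, and we pass to the limit.
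\end{proof}

In one dimension, blocks of slightly different sizes close the remaining additive gap.

\begin{theorem}\label{thm:line}
Let $\D$ be any domain with $\E_1\subseteq\D\subseteq\mathrm{LC}$, such as VI or CI. Then, for all $\ell$,
\[
e_\D(\ell)=\Big\lfloor\frac{3\ell+1}{4}\Big\rfloor .
\]
In particular, the guarantee is smaller than $\ell$ for every $\ell\ge2$.
\end{theorem}

\begin{proof}
Let $f=\lfloor(3\ell+1)/4\rfloor$, which is the least integer greater than $\frac34(\ell-1)$. Lemma~\ref{lem:breadth} and Theorem~\ref{thm:guarantee} give $e_\D(\ell)\ge f$.

For the other direction, note that $f\ge(3\ell-2)/4$, that is, $\ell\le(4f+2)/3$. Let $\delta=1/(4f+2)$, $p_1=\frac12-\delta$, and $p_2=\frac12+\delta$. Then $D=\frac34+\delta^2$ and
\[
\ell D\ \le\ \frac{4f+2}{3}\Big(\frac34+\delta^2\Big)\ =\ f+\frac12+\frac\delta3\ <\ f+p_2 .
\]
Lemmas~\ref{lem:instance} and~\ref{lem:embed} now show that $e_\D(\ell)\le f$.
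\end{proof}

\subsection{Results for the Optimization Variants}

Brill et al.~\cite{BFJL} also study \maxP{} and \varP, which optimize the loads globally. We need only the following facts from their paper: \maxP{} satisfies PJR, and both rules satisfy \emph{perfect representation (PR)}. A committee provides PR if the voters can be divided into $k$ groups of equal size, one for each committee member, so that every voter approves the member of her group. A rule satisfies PR if it returns only such committees whenever one exists.

\begin{theorem}\label{thm:opt}
Let $\D$ be a rich domain of finite breadth $w$. Every rule satisfying PJR has $e_\D(\ell)\ge\lceil\ell/w\rceil$, and every rule satisfying PR has $e_\D(\ell)\le\lceil(\ell+1)/w\rceil$. Hence the EJR ratio of \maxP{} on $\D$ is $1/w$, and \varP{} obeys the same upper bound.
\end{theorem}

\begin{proof}
Let $W$ provide PJR and let $S$ be $\ell$-cohesive. We may assume that a common candidate $c$ of $S$ is not in $W$. The set $W'=W\cap\bigcup_{i\in S}A_i$ has at least $\ell$ members. Choose a minimal set $T\subseteq S$ whose ballots cover $W'$. Each voter in $T$ approves a member of $W'$ that no other voter in $T$ approves. After adding a single-candidate ballot for each of these members, we have a $|T|$-fan in a profile of $\D$. Thus $|T|\le w$, and some voter in $T$ has satisfaction at least $\ell/w$.

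For the upper bound, let $q=\lceil(\ell+1)/w\rceil$ and $k=wq$. Take a center $C_0$ of size $\ell$ and legs $C_1,\dots,C_w$ of size $q$. For each $j$, let $q(k-1)$ voters approve $C_0\cup C_j$. For each leg candidate, add one voter who approves only this candidate. As in Lemma~\ref{lem:embed}, this profile lies in $\D$. It has $n=k^2$ voters. The $k$ leg candidates provide PR, and because of the single-candidate ballots no other committee does. The $k(k-1)\ge\ell n/k$ approvers of the center form an $\ell$-cohesive group, and each of them has satisfaction $q$.
\end{proof}

On the CI domain, for instance, the sequential method guarantees three quarters of a large claim, whereas \maxP{} guarantees one half.

\section{Random Elections}\label{sec:random}

Fix a dimension $d$ and positive integers $\nu$, $\lambda$, and $\kappa$. For an integer $L$, place $n=\nu L^d$ voters and $\lambda L^d$ candidates independently and uniformly in $[0,L]^d$, and let $k=\kappa L^d$. Each voter approves the candidates within distance $\sqrt d$. This radius is chosen so that, in each of the $L^d$ unit \emph{cells} of the cube, all voters approve all candidates. Let $\gamma=\frac34$ if $d=1$ and $\gamma=\frac12$ if $d\ge2$.

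\begin{theorem}\label{thm:random}
For all $d$, $\nu$, $\kappa$, and $\varepsilon>0$ there is $\lambda_0$ such that, for every fixed $\lambda\ge\lambda_0$, the following holds with probability tending to $1$ as $L\to\infty$. For some $\ell$, there is an $\ell$-cohesive group in which every voter has satisfaction at most
\[
\big(\gamma\,(1+1/\kappa)+\varepsilon\big)\,\ell
\]
under \seqP. In particular, for all sufficiently large $\lambda$, \seqP{} violates EJR with probability tending to $1$ if $d=1$ and $\kappa\ge4$, or if $d\ge2$ and $\kappa\ge2$.
\end{theorem}

By Theorem~\ref{thm:guarantee}, the constant $\gamma$ cannot be lowered. The proof shows that the committee is completed early, and that a spider appears somewhere in the cube. Both steps use a standard law of large numbers. By the \emph{Poisson model} we mean that voters and candidates form independent Poisson processes on $\mathbb R^d$ with intensities $\nu$ and $\lambda$.

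\begin{lemma}\label{lem:lln}
Let $g$ be a bounded function of the numbers of voters and candidates in finitely many fixed bounded Borel sets. For a cell with lowest corner $v$, let $g_v$ be the value of $g$ when these sets are translated by $v$. As $L\to\infty$, the average of $g_v$ over all cells converges in probability to the expectation of $g$ in the Poisson model.
\end{lemma}

\begin{proof}
For all but $o(L^d)$ cells, the translated sets lie inside the cube. For all but $o(L^{2d})$ pairs of such cells, the sets of one cell are disjoint from those of the other. For these pairs, the joint law of the counts depends only on $L$. By the Poisson limit of the multinomial distribution, it converges to the law of two independent copies of the counts in the Poisson model. Since $g$ is bounded, the mean of the average converges to the stated expectation and its variance tends to $0$.
\end{proof}

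\begin{proof}[Proof of Theorem~\ref{thm:random}]
Choose $\eta>0$ so small that
\begin{equation}\label{eq:eta}
(\gamma+2\eta)\,\frac{\kappa+1+\eta}{\kappa}<\gamma\Big(1+\frac1\kappa\Big)+\varepsilon ,
\end{equation}
and put $t=(\kappa+1+\eta)/\nu$. We let the buying process run without a limit on the number of seats.

We first show that, with probability tending to $1$, at least $k$ candidates are bought by time $t$. For a cell $Q$, let $Y_Q$ be the number of voters in $Q$, and let $Y_Q^+$ be the number of voters within distance $\sqrt d$ of $Q$. Call $Q$ \emph{well supplied} if it contains more than $tY_Q^+$ candidates. Only these $Y_Q^+$ voters can pay for candidates in $Q$, and they earn $tY_Q^+$ by time $t$. A well-supplied cell therefore still has an unelected candidate at time $t$, and by~\eqref{eq:cap} its voters hold at most $1$ in total. Let $X$ be the number of voters in the other cells. Each of them holds at most $t$. The number of purchases by time $t$ is the total income minus the total balance, so it is at least
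\[
nt-L^d-tX\ =\ k+\eta L^d-tX .
\]
Let $g=\min\{Y_Q,K\}$ if $Q$ is well supplied, and $g=0$ otherwise. In the Poisson model, the expectation of $\min\{Y_Q,K\}$ tends to $\nu$ as $K\to\infty$, and the probability that $Q$ is well supplied tends to $1$ as $\lambda\to\infty$. We can thus fix $K$ and then $\lambda_0$ so that the expectation of $g$ exceeds $\nu-\eta/t$ for all $\lambda\ge\lambda_0$. By Lemma~\ref{lem:lln}, with probability tending to $1$ we have $n-X\ge(\nu-\eta/t)L^d$. This means that $tX\le\eta L^d$, as required.

Next we choose a spider. Let $w=2$ if $d=1$, and otherwise choose $w$ with $\gamma_w\le\gamma+\eta$. Take $p_j=1/w$ for all $j$, so that $D=\gamma_w$, and fix a rational number $D'$ with $\gamma_w<D'<\gamma_w+\eta$. Let $s$ and $M=D's$ meet the integrality conditions of Lemma~\ref{lem:dynamics}, and put
\[
f=\lceil Mt\rceil\qquad\text{and}\qquad \ell=\lfloor s\kappa/\nu\rfloor .
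\]
As $s\to\infty$, the ratio $f/\ell$ tends to $D'(\kappa+1+\eta)/\kappa$. By~\eqref{eq:eta}, we can fix $s$ so that $f\le(\gamma(1+1/\kappa)+\varepsilon)\ell$. Consider the spider of Lemma~\ref{lem:dynamics} with $\ell$ center candidates and no party.

Embed this spider by Lemma~\ref{lem:embed}, scaled to radius $\sqrt d$. Since no distance equals the radius, there are small disjoint balls around its locations such that moving voters and candidates within their balls does not change the profile. Let $B$ be the set of points within distance $\sqrt d$ of these balls. Consider the event that each ball contains exactly the prescribed numbers of voters and candidates, and that the rest of $B$ contains none. This event has positive probability in the Poisson model. By Lemma~\ref{lem:lln}, with probability tending to $1$ it occurs for some translate of $B$.

Suppose that both events occur. The translated spider has no approvals in common with the rest of the election, so it evolves as in Lemma~\ref{lem:dynamics}. Because $t\le f/M$, none of its center candidates is bought by time $t$, and by then the committee is complete. Hence every voter in $S$ has satisfaction at most $f$. The group $S$ is $\ell$-cohesive, since $|S|=s\ge\ell\nu/\kappa=\ell n/k$.

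For the last claim of the theorem, observe that $\frac34(1+\frac14)<1$ and $\frac12(1+\frac12)<1$.
\end{proof}

\begin{remark}
The local configuration in this proof has a tiny probability, so the proof produces violations only for extremely large $L$. Theorem~\ref{thm:random} is therefore consistent with the experiments in~\cite{BFKN19}. It shows that, in this model, their rarity is a property of small elections and does not persist in the limit.
\end{remark}

\section{Conclusion}

Within the class of regular domains, the PJR theorem for \seqP{} can be strengthened to EJR exactly when the path and the triangle are excluded. Beyond this point the guarantee falls in discrete steps: on a rich domain of breadth $w$, the EJR ratio is $\frac{w+1}{2w}$. A single political axis restores half of what is lost on unrestricted profiles, and a second Euclidean dimension removes this gain.

Several questions remain open. For a regular domain of breadth at least two that does not contain the relevant spiders, we know that EJR fails and that the guarantee exceeds $\gamma_w(\ell-1)$, but we have not determined the ratio. For $w\ge3$, our bounds on $e_\D(\ell)$ leave a small additive gap. It would also be useful to know how large a random Euclidean election must be before violations become likely, and what happens when the number of voters grows much faster than the number of candidates.

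\end{document}
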